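\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\ol{\overline}
\def\wt{\widetilde}
\def\wh{\widehat}
\allowdisplaybreaks

\title{\bf Sharp Efficiency Bounds for Unbiased Scores with Mini-batch or Online Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survival records are often so numerous that only $k$ of them can be compared at a time. In the accelerated failure time model, stochastic gradient descent on the Gehan loss then loses a fraction $O(1/k)$ of the efficiency of the full-data Gehan estimator, which is itself inefficient in general. We ask how much of the semiparametric information is lost by the best possible score. The scores considered are sums of bounded functions of the records held together, with mean zero under all error, censoring and covariate distributions. For bounded covariates and a positive error density with finite Fisher information, we give an explicit upper bound on their information under every data-independent schedule of comparisons. A score built from triples of records and tuned to the law at hand gives a lower bound for disjoint batches and for sliding windows. The bounds differ by $O(1/k)$ when the log hazard has bounded slope in the right tail, and by $o(1/k)$ when that slope tends to zero. With extreme-value errors and proportional censoring of a fraction $\rho$ of the residuals, the best efficiency with disjoint batches is $1-\rho(\log k)/k+O(1/k)$, whereas the within-batch log-rank score has $1$ in place of $\rho$. Sliding windows halve the leading term, and no data-independent one-pass schedule holding $k$ records improves on that term. Holding long survivors longer, with $k$ records in memory on average, removes the logarithm.
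\end{abstract}

\section{Introduction}

Registries and electronic health records now produce survival data faster than many analysts can store them. A common response is to read a few records, update an estimate, and discard them. For a parametric likelihood this has no first-order cost, because the score is a sum over single records. Rank methods work by comparing records with one another, so each discarded record represents comparisons that will never be made.

Let $T$ and $C$ be the failure and censoring times of a subject with covariates $X\in\mathbb{R}^p$. We observe $N$ independent copies of $(\wt T,\delta,X)$, where $\wt T=T\wedge C$ and $\delta=I(T\le C)$. In the accelerated failure time model,
\begin{equation}\label{aft}
\log T=X^T\beta_0+\varepsilon,
\end{equation}
where $\varepsilon$ is independent of $(X,C)$ and has an unknown density. Write $e(\beta)=\log\wt T-X^T\beta$. \citet{xu} cut the stream into batches of size $k$ and run averaged stochastic gradient descent with the Gehan score of each batch,
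\begin{equation}\label{gehan}
\frac1k\sum_{l=1}^k\sum_{m=1}^k\delta_l(X_l-X_m)I\{e_l(\beta)\le e_m(\beta)\}.
\end{equation}
Their method, called RSGD, estimates no nuisance function, since (\ref{gehan}) has mean zero at $\beta_0$ whatever the error and censoring distributions are. They show that its efficiency relative to the full-data Gehan estimator is $1-O(1/k)$.

The Gehan estimator generally falls short of the semiparametric information $\cI$ \citep{rw,tsiatis}. It is therefore natural to ask what happens when (\ref{gehan}) is replaced by the best score with the same unbiasedness property. Is the loss relative to $\cI$ still of order $1/k$? What is its constant? And are disjoint batches the best use of room for $k$ records?

Earlier work on batch size concerns particular scores. \citet{st} studied the loss suffered by the log-rank test under fine stratification. \citet{ts} applied stochastic gradient descent to Cox partial likelihoods of small groups. For that method, with follow-up truncated at a finite time, \citet{zeng} proved that doubling $k$ does not reduce the information and that the gain in its trace is $O(1/k)$. \citet{gz} obtained efficiency results for the related design of nested case-control sampling. We know of no earlier result giving the sharp dependence on $k$ of the best information over all unbiased scores in censored regression.

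In this paper we show that the answer is governed by one function. Let $\Lambda$ be the cumulative hazard of $\varepsilon$, let $y(t|x)=\Pr\{e(\beta_0)\ge t\mid X=x\}$, and put
\begin{equation}\label{pi}
\pi(t|x)=1-\int_{-\infty}^t\frac{y(t|x)}{y(s|x)}\,d\Lambda(s).
\end{equation}
When the risk sets are large, $\pi$ is the fraction of the loss of the within-batch log-rank score that no unbiased score can recover. The rest can be recovered from subjects who failed before $t$, because their covariates still carry information about the risk set at $t$. Integrating this local loss over time can give the order $1/k$, $(\log\log k)/k$ or $(\log k)/k$. Under proportional censoring, these orders occur for logistic, normal and extreme-value errors, respectively.

Our bounds concern additive, exactly unbiased scores. They do not cover algorithms that accumulate nonparametric estimates of nuisance functions along the stream. Efficiency is local in the usual sense: the proposed score is unbiased under every law and is tuned to one working law. The upper bound on information is a second-order bound of the type introduced by \citet{bhat}, whose use for estimating functions was developed by \citet{wl}. Our treatment of second-order terms is related to the higher-order influence functions of \citet{robins}, and the counting of pairs follows the theory of incomplete $U$-statistics \citep{blom}.

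Section 2 presents the score, its limiting distribution and the efficiency bounds. Section 3 lets the time for which a record is held depend on its value. Section 4 evaluates the bounds in examples, and Section 5 lists what remains open. The Appendix contains the proofs.

\section{Method}

\subsection{Estimation}

Write $e=e(\beta_0)$, $Z=(e,\delta,X)$ and $c=\log C-X^T\beta_0$, so that $e=\varepsilon\wedge c$. The value $c=\infty$ is allowed. Fix a working law $P$ of $(\varepsilon,X,c)$. Unless stated otherwise, all expectations and functions below refer to $P$.

Let $f$, $\ol F=1-F$ and $\lambda$ be the density, survival function and hazard of $\varepsilon$, and let $w=\lambda'/\lambda$. Set
\[
Y(t)=I(e\ge t),\quad N(t)=\delta I(e\le t),\quad dM=dN-Y\,d\Lambda,\quad y(t)=\E Y(t).
\]
A subscript on $Y$, $N$ or $M$ indicates the record. The symbol $y$ without arguments means $y(t)$. Let $\E_t$ denote expectation over $X$ given $e\ge t$, and put
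\[
\mu(t)=\E_tX,\qquad v(t)=\E_t(X-\mu)^{\otimes2},\qquad
r(t)=\E_t\{(X-\mu)^{\otimes2}\pi(t|X)\}.
\]
Time integrals extend over $\{y>0\}$, and $0/0=0$. For $s<t$, both $y(t|x)/y(s|x)$ and $y(t)/y(s)$ are at most $\ol F(t)/\ol F(s)$. In particular, $\ol F(t)\le\pi(t|x)\le1$. The efficient score and the information are
\[
\ell(Z)=\int w(X-\mu)\,dM,\qquad \cI=\int w^2y\,v\,d\Lambda,
\]
and we write $L=\sum_{l=1}^N\ell(Z_l)$.

A \emph{schedule} $\cS$ is a fixed family of subsets of $\{1,\dots,N\}$, namely the sets of records that are held together. Its \emph{degree} is the average, over records, of the number of other records with which a record shares a set. Disjoint batches have degree $k-1$. A one-pass algorithm that holds at most $k$ records, and discards them without looking at the data, has degree at most $2(k-1)$, since each arrival meets at most $k-1$ earlier records. The sliding windows $\{i,\dots,i+k-1\}$ reach this value as $N\to\infty$.

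A \emph{score} for $\cS$ is a sum $\Psi=\sum_{A\in\cS}\psi_A(Z_l:l\in A)$ of bounded measurable functions. Replacing $e_l$ by $e_l(\beta)$ turns it into an estimating function $\Psi(\beta)$. We call $\Psi$ \emph{valid} if it has mean zero for independent and identically distributed records from every law in model (\ref{aft}). The information $J(\cS)$ per record is the symmetric matrix defined by
\begin{equation}\label{info}
b^TJ(\cS)b=\sup_{\Psi\ \mathrm{valid}}\frac1N\left\{2\E(\Psi\,b^TL)-\E\Psi^2\right\},\qquad b\in\mathbb{R}^p .
\end{equation}
Thus $NJ(\cS)$ is the covariance of the projection of $L$ on the closure of the valid scores. This is the optimality criterion of \citet{godambe}. A vector of $p$ valid scores with nonsingular slope $H=N^{-1}\E(\Psi L^T)$ and variance $V=N^{-1}\E\Psi^{\otimes2}$ has sandwich covariance $H^{-1}VH^{-T}\ge J(\cS)^{-1}$.

We now construct a score for $k\ge3$. With disjoint batches, the \emph{group} of record $j$ consists of the other $k-1$ members of its batch, and we set $\nu=k-1$. With sliding windows, $j$ has two groups, its $k-1$ predecessors and its $k-1$ successors, and we set $\nu=2(k-1)$. In the latter case indices are read modulo $N\ge3k$, and the terms that wrap around are dropped when the score is used in one pass. Write $l\sim j$ if $l$ belongs to a group of $j$. Let $Q_j$ be the set of ordered pairs of distinct records lying in the same group of $j$, so that $|Q_j|=\nu(k-2)$.

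For a function $\phi(t,x)$, define the weighted Gehan comparison
\[
U_{lm}[\phi]=\int\{\phi(t,X_l)-\phi(t,X_m)\}\frac{Y_m(t)}{y(t)}\,dN_l(t).
\]
Call $a(t,x)$ a \emph{contrast} if $\E_ta(t,X)=0$ for almost every $t$. Call it \emph{truncated} if it is bounded and vanishes for $t>t_1$, where $y(t_1)>0$. For a truncated contrast, put
\[
\chi_j(t)=\frac{Y_j(t)}{y(t)}-1,\qquad a^t(s,x)=I(s<t)\,a(t,x)\frac{y(t|x)}{y(s|x)}.
\]
The proposed score is
\begin{equation}\label{score}
\Psi_a=\frac1\nu\sum_l\sum_{m\sim l}U_{lm}[a]
-\frac1{\nu(k-2)}\sum_j\sum_{(l,m)\in Q_j}
\left\{U_{lm}[\chi_ja]+\int U_{lm}[a^t]\,\frac{dM_j(t)}{y(t)}\right\}.
\end{equation}
The first sum is a weighted Gehan score. The term containing $\chi_j$ corrects for the random size of the risk set, as the denominator of the log-rank score does. The last term uses comparisons at earlier failures as a control variate for the mean of the risk set.

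For a nonnegative function $\eta(t,x)$, define
\begin{equation}\label{Jeta}
\cJ[\eta]=\int w^2y^2\,\E_t\frac{(X-\mu_\eta)^{\otimes2}}{y+\eta}\,d\Lambda,
\qquad
\mu_\eta(t)=\frac{\E_t\{X/(y+\eta)\}}{\E_t\{1/(y+\eta)\}} .
\end{equation}
Then $\cJ[0]=\cI$. We apply (\ref{score}) to each coordinate of
\begin{equation}\label{astar}
a^*(t,x)=\frac{w\,y\,(x-\mu_{\eta_k})}{y+\eta_k},
\qquad
\eta_k(t,x)=\frac{\pi(t|x)}{\nu}+\frac{6}{\nu(k-2)y(t)} .
\end{equation}
We truncate $a^*$ by setting it to zero when $t>t_1$, $|w(t)|>K$ or $|x|>K$, where $K$ exceeds the bound on $|X|$ assumed below.

The resulting estimating function need not be monotone, so we use it in one Newton step. Compute a pilot $\wt\beta$ from the first $\lceil N^{3/4}\rceil$ records, for instance by RSGD. On the remaining records, accumulate the average score per record, $\ol\Psi(\beta)$, at $\wt\beta$ and at the $p$ points obtained by adding $N^{-1/4}$ to one coordinate of $\wt\beta$. Let $\wh H$ be the matrix of difference quotients, and set
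\begin{equation}\label{onestep}
\wh\beta=\wt\beta-\wh H^{-1}\ol\Psi(\wt\beta).
\end{equation}
Given the working law, this requires one pass, $k$ records and $O(p^2)$ running sums.

\subsection{Limiting distribution}

We use the following assumptions.
\begin{enumerate}
\item[(A1)] $X$ has bounded support.
\item[(A2)] The density $f$ is positive and absolutely continuous, and $\int(f'/f)^2f<\infty$.
\item[(A3)] Given $X=x$, the residual $e$ has twice continuously differentiable subdensities on $\{\delta=0\}$ and $\{\delta=1\}$. The $L^1$ norms of their first two derivatives are bounded uniformly in $x$.
\end{enumerate}
Assumption A3 is needed only in Theorem \ref{th:clt}. Elsewhere the censoring distribution is arbitrary and may depend on $X$.

From now on, $J_k$ denotes either $J(\cS)$ for disjoint batches, with $\nu=k-1$, or any limit point as $N\to\infty$ of $J(\cS)$ for sliding windows, with $\nu=2(k-1)$.

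\begin{thm}\label{th:score}
Assume A1--A2 and let $k\ge3$. For every truncated contrast $a$, the score $\Psi_a$ is valid and
\[
\frac1N\E(\Psi_aL)=\int wy\,\E_t(aX)\,d\Lambda,\qquad
\frac1N\E\Psi_a^2\le\int\E_t\{a^2(y+\eta_k)\}\,d\Lambda .
\]
Consequently, $J_k\ge\cJ[\eta_k]$.
\end{thm}

\begin{thm}\label{th:clt}
Fix $k\ge3$ and a working law satisfying A1--A2. Suppose that the true law, which may be different, satisfies (\ref{aft}), A1 and A3, and that $\wt\beta-\beta_0=O_p(N^{-3/8})$.

(i) If the mean score per record has a nonsingular derivative at $\beta_0$, then $\sqrt N(\wh\beta-\beta_0)$ converges to a centered normal distribution.

(ii) Suppose that the working law is the true law and that $\cI$ is nonsingular. For any $\epsilon>0$, the truncation can be chosen so that (i) applies and the limiting covariance is at most $(1+\epsilon)\cJ[\eta_k]^{-1}$.
\end{thm}

\noindent The RSGD pilot has the required rate under the conditions of Theorem 2.1 of \citet{xu}, which gives its root-sample-size asymptotic normality.

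\subsection{Asymptotic relative efficiency}

The next theorem shows that the first term of $\eta_k$ cannot be avoided. The score may be any bounded function of the records held together, and the sets may overlap in any way.

\begin{thm}\label{th:bound}
Under A1--A2, for every $N$, every $\nu>0$ and every schedule of degree at most $\nu$,
\[
J(\cS)\le\cJ[\pi/\nu].
\]
\end{thm}

\noindent{\bf Remark 1.} Without censoring, $\pi=y$, and the bound for disjoint batches is $(1-1/k)\cI$. This is the familiar cost of fitting one intercept per batch. With censoring, $\pi$ may stay bounded away from zero while $y$ vanishes, and the cost can then be of larger order.

\medskip
Combining Theorems \ref{th:score} and \ref{th:bound} gives the main expansion.

\begin{thm}\label{th:exp}
Assume A1--A2 and let $k\ge3$. There is an absolute constant $C_0$ such that, for every $b\in\mathbb{R}^p$,
\begin{equation}\label{expansion}
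\left|\nu\,b^T(\cI-J_k)b-\int_{\{y\ge1/\nu\}}w^2\,b^Trb\,d\Lambda\right|
\le C_0\int w^2\,b^Tvb\,\min\Big(\nu y,\frac1{\nu y}\Big)d\Lambda .
\end{equation}
The same inequality holds with $\cJ[\pi/\nu]$ in place of $J_k$. As $k\to\infty$, the right side is $O(1)$ if $w^2v$ is bounded near $+\infty$. It is $o(1)$ if $w^2v\to0$ at $+\infty$, or if $y$ vanishes at a finite time.
\end{thm}

In particular, when $w^2v$ is bounded near $+\infty$, the loss $\cI-J_k$ is $O(1/k)$ if and only if $\int w^2r\,d\Lambda$ is finite.

For comparison, we record what the standard classes of scores can achieve. Part (ii) below is the usual calculation for a stratified weighted log-rank statistic.

\begin{prop}\label{pr:old}
Assume A1--A2 and use disjoint batches of size $k\ge2$.

(i) Restrict (\ref{info}) to sums of batch scores $\sum_{l\ne m}\int A(t,X_l,X_m)Y_m\,dN_l$, with $A$ bounded and antisymmetric in its last two arguments. The resulting information is $\cJ[(2-y)/(k-1)]$.

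(ii) Restrict it to sums of batch scores $\sum_l\int H_l\,dN_l$, with $H_l$ bounded and predictable within the batch and $\sum_lY_lH_l=0$. The resulting information is
\[
\cI-\frac1k\int w^2v\{1-(1-y)^k\}\,d\Lambda .
\]
\end{prop}

At times when the risk set is large, the local loss therefore carries the factor $2-y$ for weighted Gehan scores, $1$ for weighted log-rank scores, and $\pi$ for the best score.

\section{Selective retention}

A loss of larger order than $1/k$ arises in the right tail, where a late failure finds few records to be compared with. This suggests holding records with large residuals for longer.

A \emph{holding rule} is a measurable function $\tau(Z)$ with values in $\{0,1,\dots,\infty\}$. Record $l$ is available at times $l,\dots,l+\tau(Z_l)$. If $\E\tau\le k-1$, the expected number of records in memory never exceeds $k$. The constant rule $\tau=k-1$ gives sliding windows.

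Let $Z^{[i]}$ equal $Z$ when $\tau(Z)\ge i$, and a blank symbol otherwise. A score for $\tau$ is a sum of bounded functions
\[
\Psi=\sum_{n=1}^N\psi_n\big(Z_l^{[n-l]}:l\le n\big).
\]
Define $J_N(\tau)$ by (\ref{info}), with the supremum over valid scores of this form.

We propose the rule
\begin{equation}\label{hold}
\tau_k(Z)=\tau_k(e)=\left\lceil\frac{k-2}{2\sqrt{y(e)}}\right\rceil .
\end{equation}
Two records are compared when their distance in the stream is at most $\tau_k$ evaluated at the smaller of their residuals. The older record is then still available. The decision to compare depends only on the time at which the first of the two leaves the risk set, so it introduces no bias.

\subsection{Theoretical justification}

\begin{thm}\label{th:hold}
Assume A1--A2 and let $k\ge3$.

(i) The rule (\ref{hold}) satisfies $\E\tau_k\le k-1$, and for every $b$,
\[
\limsup_{N\to\infty}b^T\{\cI-J_N(\tau_k)\}b\le\frac2{k-2}\int w^2\,b^Tvb\,\sqrt y\,d\Lambda .
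\]
The integral is finite if $w^2v$ is bounded near $+\infty$.

(ii) If $b^T\cI b>0$, there is a constant $c_b>0$, depending only on $b$ and $P$, such that
\[
b^T\{\cI-J_N(\tau)\}b\ge c_b/k
\]
for every $N$ and every holding rule with $\E\tau\le k-1$.
\end{thm}

Thus, when $w^2v$ is bounded in the right tail, the optimal loss over holding rules has order exactly $1/k$. This remains true when every data-independent schedule loses $(\log k)/k$.

\section{Numerical studies}

\subsection{Proportional censoring}

Suppose that
\begin{equation}\label{kg}
\Pr(c\ge t\mid X)=\ol F(t)^{\rho/(1-\rho)},\qquad 0\le\rho<1,
\end{equation}
so that $\rho$ is the censoring proportion. An example is given by exponential lifetimes, independent exponential censoring and $\beta_0=0$. Under (\ref{kg}),
\[
v=\mathrm{Cov}(X),\qquad d\Lambda=-(1-\rho)\,\frac{dy}{y},\qquad \pi=\rho+(1-\rho)y .
\]

\begin{cor}\label{co:kg}
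Under A1 and (\ref{kg}), as $k\to\infty$,
\[
\nu(\cI-J_k)=
\begin{cases}
\{\rho/2+(1-\rho)^2/(3-2\rho)\}\,v+o(1)&\text{for standard logistic errors},\\
(\rho/2)(\log\log k)\,v+O(1)&\text{for standard normal errors},\\
\rho(\log k)\,\cI+O(1)&\text{for standard extreme-value errors}.
\end{cases}
\]
\end{cor}

Consider extreme-value errors, for which $\Lambda(t)=e^t$, $w=1$ and $\cI=(1-\rho)v$, and take $v$ nonsingular. The best efficiency with disjoint batches is
\[
1-\rho\,\frac{\log k}{k}+O(1/k).
\]
The best efficiency over all data-independent one-pass schedules holding $k$ records is $1-\rho(\log k)/(2k)+O(1/k)$, and sliding windows attain it. The rule (\ref{hold}) achieves at least $1-4/(k-2)$.

By Proposition \ref{pr:old}, the best weighted Gehan score and the log-rank score in disjoint batches have efficiencies
\[
\frac{k-1}{k-2}\Big\{1-\frac{2}{k-2}\log\frac k2\Big\}
\qquad\text{and}\qquad
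1-\frac1k\sum_{i=1}^k\frac1i ,
\]
respectively. Their coefficients of $(\log k)/k$ are $2$ and $1$, against the optimal $\rho$. Taking $a=y(X-\mu)$ in (\ref{pairvar}) below shows that the score (\ref{gehan}) has efficiency $\frac34(k-1)/(k+1)$.

Table \ref{tab} evaluates these expressions together with our two bounds, each of which has the form $\int_0^1y/(y+\eta)\,dy$. No simulation is involved. The guarantee for (\ref{score}) passes the log-rank value between $k=100$ and $k=200$. For small $k$ the bounds leave a visible gap.

\begin{table}[ht]
\caption{Efficiency relative to $\cI$ for disjoint batches, extreme-value errors and 30\% proportional censoring}\label{tab}
\begin{center}
\begin{tabular}{lccccc}
\hline
$k$&10&50&100&200&1000\\
\hline
Gehan score (RSGD)&0.614&0.721&0.735&0.743&0.749\\
Best weighted Gehan score&0.672&0.884&0.930&0.958&0.989\\
Log-rank score&0.707&0.910&0.948&0.971&0.993\\
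Lower bound, Theorem \ref{th:score}&0.569&0.896&0.946&0.972&0.994\\
Upper bound, Theorem \ref{th:bound}&0.827&0.955&0.976&0.987&0.997\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Nonzero covariate effects}

The logarithm requires the covariates to keep some variability among long survivors. Let $\Lambda(t)=e^t$, and let $C$ be exponential with rate $\gamma>0$, independently of a bounded $X$. With $\gamma_x=\gamma\exp(x^T\beta_0)$,
\[
y(t|x)=\exp\{-(1+\gamma_x)\Lambda(t)\},\qquad \pi(t|x)\ge\frac{\gamma_x}{1+\gamma_x} .
\]
Suppose that the first covariate is nonconstant, is independent of the others and has coefficient zero, as for a randomized treatment under the null hypothesis. Then $v_{11}(t)$ is constant, and (\ref{expansion}) shows that $(\cI-J_k)_{11}$ has exact order $(\log k)/k$.

Suppose instead that $X$ takes finitely many values, of which exactly one minimizes $x^T\beta_0$. Then $v(t)$ decays exponentially in $\Lambda(t)$, and $\nu(\cI-J_k)$ converges to the finite matrix $\int r\,d\Lambda$.

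\section{Discussion}

We have bounded the information available to unbiased scores when each survival record meets only a limited number of others. The $1-O(1/k)$ law for the Gehan score does not in general extend to the efficient score. The unavoidable loss is determined, up to the remainder in (\ref{expansion}), by the function $\pi$ and the average number of partners per record.

Three questions remain open. We have not found $J_k$ exactly for fixed $k$, nor the coefficient of $1/k$ for extreme-value errors under (\ref{kg}). Theorem \ref{th:hold} gives the optimal order for holding rules but not the optimal constant, and it constrains the expected memory rather than the maximum. Finally, that theorem does not cover rules that choose which record to discard by inspecting the whole buffer.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{thm}{0}

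\subsection{Preliminaries}

Let $M^\circ(t)=I(\varepsilon\le t)-\Lambda(\varepsilon\wedge t)$, so that $M(t)=M^\circ(t\wedge c)$. We use the following result of \citet{rw} and \citet{ej}. For continuous $F$, the operator
\[
Rh(t)=h(t)-\E\{h(\varepsilon)\mid\varepsilon>t\}
\]
is an isometry from the mean-zero subspace of $L^2(F)$ onto $L^2(F)$, and $h(\varepsilon)=\int Rh\,dM^\circ$ on that subspace. In particular, $w=R(f'/f)$ belongs to $L^2(F)$.

We also use the isometry for counting-process martingales. For square-integrable predictable integrands,
\begin{equation}\label{iso}
\E\Big(\sum_l\int H_l\,dM_l\Big)\Big(\sum_l\int H_l'\,dM_l\Big)=\sum_l\int\E(Y_lH_lH_l')\,d\Lambda .
\end{equation}

Below, $h(\varepsilon)$ and $g(X,c)$ denote bounded functions with mean zero. Put
\[
S_h=\E\{h(\varepsilon)\mid Z\}=\int Rh\,dM,\qquad S_g=\E\{g(X,c)\mid Z\}.
\]
Let $\cM$ be the closed space of square-integrable integrals $\int a(t,X)\,dM$, and let $\cM_0$ be its subspace with integrands free of $X$. Since $R$ is onto and $y\,d\Lambda\le dF$, the variables $S_h$ are dense in $\cM_0$. Let $\cT$ be the closure of the space of the $S_g$. The norm $\|\cdot\|$ is the $L^2$ norm under $P$ or its products.

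\begin{lem}\label{le:dec}
The space of square-integrable functions of $Z$ with mean zero is the orthogonal sum of $\cM$ and $\cT$.
\end{lem}

\begin{proof}
A mean-zero function $u(Z)$ is orthogonal to $\cT$ if and only if $\E(u\mid X,c)=0$. Every element of $\cM$ has this property.

Conversely, suppose that $u$ has it. For almost every $(x,c)$, the function
\[
U(t)=u(t,1,x)I(t\le c)+u(c,0,x)I(t>c)
\]
lies in $L^2(F)$ and has mean zero. For $t>c$ we have $RU(t)=0$. For $t<c$,
\[
RU(t)=u(t,1,x)+\ol F(t)^{-1}\int_{-\infty}^tu(s,1,x)\,dF(s).
\]
This does not involve $c$. Calling it $a(t,x)$, we obtain $u=\int a(t,X)\,dM$.
\end{proof}

For $u\in\cM$, define $\Gamma_u(h,g)=\E\{u(Z)h(\varepsilon)g(X,c)\}$. By the Gram--Schmidt procedure, choose bounded $h_i$ and $g_j$ such that $(S_{h_i})$ and $(S_{g_j})$ are orthonormal bases of $\cM_0$ and $\cT$.

\begin{lem}\label{le:B}
Let $a$ be a contrast with $u=\int a\,dM\in\cM$, and put
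\[
B(t)=a(t,X)Y(t)+\int a^t(s,X)\,dM(s).
\]
For almost every $t$, we have $B(t)\in\cT$ and $\E B(t)^2=y\,\E_t(a^2\pi)$. Moreover,
\begin{equation}\label{parseval}
\sum_{i,j}\Gamma_u(h_i,g_j)^2=\int\E_t(a^2\pi)\,d\Lambda ,
\end{equation}
where both sides may be infinite.
\end{lem}

\begin{proof}
Let $\phi(s,x)$ be bounded. On $\{Y(t)=1\}$, the subject is at risk and has not failed before $t$. The increments of $M$ from $t$ onwards have conditional mean zero. Hence
\[
\E\Big\{a(t,X)Y(t)\int\phi\,dM\Big\}
=-\E\Big\{a(t,X)y(t|X)\int_{-\infty}^t\phi(s,X)\,d\Lambda(s)\Big\}.
\]
By (\ref{iso}), the right side equals $-\E(\int a^t\,dM\int\phi\,dM)$. So $B(t)$ is orthogonal to $\cM$. It has mean zero because $a$ is a contrast, and therefore lies in $\cT$ by Lemma \ref{le:dec}. Pythagoras' theorem gives
\[
\E B(t)^2=\E\Big[a(t,X)^2\Big\{y(t|X)-\int_{-\infty}^t\frac{y(t|X)^2}{y(s|X)}\,d\Lambda(s)\Big\}\Big]=y\,\E_t(a^2\pi).
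\]

Given $(X,c)$, the covariance of $u$ and $h(\varepsilon)$ is $\int a(t,X)I(c\ge t)Rh(t)\,dF(t)$. Since $dF=\ol F\,d\Lambda$, it follows that
\[
\Gamma_u(h,g)=\int Rh(t)\,\E\{g\,a(t,X)Y(t)\}\,d\Lambda=\int Rh(t)\,\E\{S_gB(t)\}\,d\Lambda .
\]
The function $\E\{S_gB(t)\}/y$ is bounded in absolute value by $\sup|g|\,(\E_ta^2)^{1/2}$, so it belongs to $L^2(y\,d\Lambda)$. The functions $Rh_i$ form an orthonormal basis of that space. Thus
\[
\sum_i\Gamma_u(h_i,g)^2=\int\frac{[\E\{S_gB(t)\}]^2}{y}\,d\Lambda .
\]
Summing over $g=g_j$ and applying Parseval's identity in $\cT$ proves (\ref{parseval}).
\end{proof}

Finally, for a contrast $a$ we have $\E_t(aX)=\E_t\{a(X-\mu_\eta)\}$. Completing the square gives
\begin{equation}\label{var}
2wy\,\E_t(a\,b^TX)-\E_t\{a^2(y+\eta)\}\le w^2y^2\,\E_t\frac{\{b^T(X-\mu_\eta)\}^2}{y+\eta},
\end{equation}
with equality at the contrast $a=wy\,b^T(x-\mu_\eta)/(y+\eta)$.

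\subsection{Proof of Theorem \ref{th:score}}

\emph{Validity.} Truncation makes every term of (\ref{score}) bounded. Consider $U_{lm}[\phi]+U_{ml}[\phi]$, where $\phi$ is $a$, $\chi_ja$ or $a^t$. The expression $\{\phi(t,X_l)-\phi(t,X_m)\}Y_lY_m$ is antisymmetric in $(l,m)$. In this sum we may therefore subtract from $N_l$ and $N_m$ their compensators under any common hazard. So the sum has mean zero under every law in the model. For $\phi=a^t$ it is also independent of $Z_j$, and its integral against $dM_j(t)/y(t)$ has mean zero by Fubini's theorem. Since $\sim$ and $Q_j$ are symmetric, $\Psi_a$ is a sum of such valid units. Each unit involves at most three records of one batch or one circular window.

\emph{Moments.} Replace $N_l$ by $M_l$ in all comparisons, as just justified. Then $\Psi_a=\sum_l\int H_l\,dM_l$ with predictable $H_l$. Write $a_l=a(t,X_l)$ and $\kappa=1/\{\nu(k-2)\}$. Let $\sum'$ run over the $1/\kappa$ ordered pairs $(j,m)$ for which $(l,m)\in Q_j$. We have
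\[
H_l=\frac1\nu\sum_{m\sim l}\frac{(a_l-a_m)Y_m}{y}
-\kappa\sum\nolimits'\chi_j\frac{(a_l-a_m)Y_m}{y}
-\kappa\sum_{(j,m)\in Q_l}G_{jm},
\]
where
\[
G_{jm}=\frac1{y(t)}\int\{a^t(s,X_j)-a^t(s,X_m)\}\frac{Y_m(s)}{y(s)}\,dM_j(s).
\]
For $s<t$, $\E\{a^t(s,X)Y(s)\}=\E\{a(t,X)y(t|X)\}=0$. Hence
\[
\E(G_{jm}\mid Z_j)=y^{-1}\int a^t(s,X_j)\,dM_j(s),\qquad \E(G_{jm}\mid Z_m)=0 .
\]
Let $\wt G_{jm}=G_{jm}-\E(G_{jm}\mid Z_j)$. Use $(a_l-a_m)Y_m/y=a_l+a_l\chi_m-a_mY_m/y$, and note that each $j\sim l$ occurs with exactly $k-2$ indices $m$ in each double sum. This gives
\begin{equation}\label{Hl}
H_l=a_l-\frac1{\nu y}\sum_{j\sim l}B_j(t)-a_lW_1+W_2-W_3,
\end{equation}
where $B_j$ is the variable of Lemma \ref{le:B} for record $j$, and
\[
W_1=\kappa\sum\nolimits'\chi_j\chi_m,\qquad
W_2=\kappa\sum\nolimits'\frac{\chi_ja_mY_m}{y},\qquad
W_3=\kappa\sum_{(j,m)\in Q_l}\wt G_{jm}.
\]

The $B_j$ and $W_i$ do not involve record $l$. Each summand of a $W_i$ has conditional mean zero given either of its two records. Summands on different unordered pairs are therefore orthogonal. Since $\E\chi_j^2\le1/y$ and each unordered pair occurs at most twice,
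\[
\E W_1^2\le2\kappa/y^2 .
\]
In $W_2$, the summands for $(j,m)$ and $(m,j)$ are also orthogonal, because $\E(\chi_ja_jY_j)=0$. Thus
\[
\E W_2^2\le\kappa\,\E_t(a^2)/y^2 .
\]
In $W_3$ they are orthogonal by (\ref{iso}). Moreover,
\begin{align*}
\E\wt G_{jm}^2\le\E G_{jm}^2
&=\frac2{y(t)^2}\int_{-\infty}^t\frac{y(t)}{y(s)}\,\E_t\Big\{a(t,X)^2\frac{y(t|X)}{y(s|X)}\Big\}\,d\Lambda(s)\\
&\le\frac{2\E_t(a^2)}{y(t)^2}\int_{-\infty}^te^{-2\{\Lambda(t)-\Lambda(s)\}}\,d\Lambda(s)
\le\frac{\E_t(a^2)}{y(t)^2},
\end{align*}
so $\E W_3^2\le\kappa\,\E_t(a^2)/y^2$.

Given $Y_l(t)=1$, the variable $a_l$ has mean zero and is independent of the other records. The four terms $a_l$, $\sum_jB_j$, $a_lW_1$ and $W_2-W_3$ are then mutually orthogonal. By Lemma \ref{le:B},
\[
\E(Y_lH_l^2)\le y\,\E_t(a^2)+\frac{\E_t(a^2\pi)}{\nu}+\frac{(2+4)\kappa\,\E_t(a^2)}{y}=\E_t\{a^2(y+\eta_k)\}.
\]
Also, $\E(H_l\mid Z_l)=a_l$ by (\ref{Hl}). Both moment statements now follow from (\ref{iso}).

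\emph{Information.} Insert the truncated $b^Ta^*$ in (\ref{info}) and use the equality case of (\ref{var}). For windows, dropping the units that wrap around preserves validity and changes $\Psi_a$ by an amount bounded independently of $N$. It therefore changes the objective in (\ref{info}) by $O(N^{-1/2})$. Let $N\to\infty$ in that case, and then remove the truncation by monotone convergence. This gives $b^TJ_kb\ge b^T\cJ[\eta_k]b$. \qed

\subsection{Proof of Theorem \ref{th:clt}}

Here expectations are under the true law. Group the units by batch, or by their last record in the case of windows. Up to a bounded number of boundary terms, the score is a sum of a bounded, stationary and finitely dependent sequence $\psi_i(\beta)$. Let $m(\beta)$ be its mean per record. Validity gives $m(\beta_0)=0$.

Changing $\beta$ translates each residual by $-X_l^T(\beta-\beta_0)$. After a change of variables, this translation acts on the subdensities in A3. Hence $m$ has bounded first and second derivatives. Write $H$ for its derivative at $\beta_0$. Continuity of translations in $L^1_{\rm loc}$ and bounded convergence also give $\E|\psi_i(\beta)-\psi_i(\beta_0)|^2\to0$ as $\beta\to\beta_0$.

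The pilot is independent of the remaining records. Conditioning on it and applying Chebyshev's inequality, we get $\wh H=H+O_p(N^{-1/4})$ and
\[
\ol\Psi(\wt\beta)=\ol\Psi(\beta_0)+H(\wt\beta-\beta_0)+O_p(N^{-3/4})+o_p(N^{-1/2}).
\]
Since $1/4+3/8>1/2$, (\ref{onestep}) yields
\[
\wh\beta-\beta_0=-H^{-1}\ol\Psi(\beta_0)+o_p(N^{-1/2}).
\]
The central limit theorem for finitely dependent sequences proves (i). The covariance is $H^{-1}VH^{-T}$, where $V=\lim N^{-1}\E\Psi_{a^*}^{\otimes2}$.

For (ii), validity implies that $\psi_i(\beta)$ has mean zero when $\log T$ has conditional density $f(\cdot-X^T\beta)$. Translations of $f$ are differentiable in $L^1$. Subtracting the two expectations therefore gives
\[
\E\psi_i(\beta)=\E\Big\{\psi_i(\beta_0)\sum_l\frac{f'}{f}(\varepsilon_l)X_l^T\Big\}(\beta-\beta_0)+o(|\beta-\beta_0|),
\]
where $l$ runs over the records in $\psi_i$. Now $\E\{(f'/f)(\varepsilon)\mid Z\}=\int w\,dM$. By (\ref{iso}) and (\ref{Hl}), $H=\int wy\,\E_t(a^*X^T)\,d\Lambda$. This is the integral $\cJ[\eta_k]$ restricted to the truncation set, and Theorem \ref{th:score} gives $V\le H$. The covariance is thus at most $H^{-1}$.

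The integrands of $\cJ[\eta_k]$ and $\cI$ have the same null spaces, so $\cJ[\eta_k]$ is nonsingular. As the truncation is removed, $H$ increases to $\cJ[\eta_k]$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{th:bound}}

Let $\Psi$ be valid. Its components of orders one and two in the decomposition of \citet{hoeffding} are
\[
\Psi_l(Z_l)=\E(\Psi\mid Z_l),\qquad
\Psi_{lj}(Z_l,Z_j)=\E(\Psi\mid Z_l,Z_j)-\Psi_l(Z_l)-\Psi_j(Z_j).
\]
Let $u=N^{-1}\sum_l\Psi_l$, regarded as a function of one record. Orthogonality and convexity give
\begin{equation}\label{hoef}
\E(\Psi L)=N\,\E(u\ell),\qquad
\E\Psi^2\ge N\|u\|^2+\sum_{l<j}\|\Psi_{lj}\|^2 .
\end{equation}

For small $s_1$ and $s_2$, the density $\{1+s_1h(\varepsilon)\}\{1+s_2g(X,c)\}$ with respect to $P$ defines a law in the model. Therefore
\[
\E\Big[\Psi\prod_{l=1}^N\{1+s_1h(\varepsilon_l)\}\{1+s_2g(X_l,c_l)\}\Big]=0 .
\]
The left side is a polynomial in $(s_1,s_2)$, so all its coefficients vanish. Those of $s_1$ and $s_2$ show that $u$ is orthogonal to $\cM_0$ and to $\cT$. By Lemma \ref{le:dec} and (\ref{iso}), $u=\int a\,dM$ for a contrast $a$. The coefficient of $s_1s_2$ gives
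\begin{equation}\label{mixed}
N\,\Gamma_u(h,g)=-\sum_{l\ne j}\E\{\Psi_{lj}(Z_l,Z_j)S_h(Z_l)S_g(Z_j)\}.
\end{equation}

Define the symmetric kernel $D(z,z')=\sum_{l\ne j}\Psi_{lj}(z,z')$. Since $\cM_0$ and $\cT$ are orthogonal, the functions $S_{h_i}\otimes S_{g_j}$ and $S_{g_j}\otimes S_{h_i}$ together form an orthonormal system. Bessel's inequality, (\ref{mixed}) and (\ref{parseval}) give
\[
\|D\|^2\ge2N^2\int\E_t(a^2\pi)\,d\Lambda .
\]
On the other hand, $\Psi_{lj}=0$ unless $l$ and $j$ share a set of the schedule. At most $N\nu$ ordered pairs do so. By the Cauchy--Schwarz inequality,
\[
\|D\|^2\le2N\nu\sum_{l<j}\|\Psi_{lj}\|^2 .
\]
Substituting in (\ref{hoef}), we obtain
\[
\frac1N\E\Psi^2\ge\int\E_t\{a^2(y+\pi/\nu)\}\,d\Lambda,\qquad
\frac1N\E(\Psi L)=\int wy\,\E_t(aX)\,d\Lambda .
\]
The theorem follows from (\ref{var}) with $\eta=\pi/\nu$. \qed

\subsection{Proof of Theorem \ref{th:exp}}

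We have $\cJ[\eta_k]\le J_k\le\cJ[\pi/\nu]$, and $\nu\le4(k-2)$. It suffices to prove (\ref{expansion}) for $\cJ[\eta]$ whenever
\[
0\le\eta-\pi/\nu\le24/(\nu^2y).
\]
Let $\xi=b^T(X-\mu)$ and $\theta=\eta/(y+\eta)$. Then $b^T(\cI-\cJ[\eta])b=\int w^2y\,\Delta\,d\Lambda$, where
\[
\Delta=\E_t\xi^2-\min_{z\in\mathbb{R}}\E_t\{(\xi-z)^2(1-\theta)\}
=\E_t(\xi^2\theta)+\frac{\{\E_t(\xi\theta)\}^2}{\E_t(1-\theta)} .
\]
Where $\nu y<1$, we use $0\le\Delta\le\E_t\xi^2$. Where $\nu y\ge1$, we have
\[
\theta\le\frac{25}{\nu y},\qquad 1-\theta\ge\frac1{26},\qquad
\Big|\theta-\frac{\pi}{\nu y}\Big|\le\frac{24+25^2}{(\nu y)^2},
\]
and hence $|\nu y\Delta-\E_t(\xi^2\pi)|\le C_0\,\E_t\xi^2/(\nu y)$. Integration gives (\ref{expansion}).

If $s<t$ both lie in $\{2^i\le\nu y<2^{i+1}\}$, then $\ol F(t)/\ol F(s)\ge y(t)/y(s)>1/2$. Each such set therefore has $\Lambda$-measure at most $\log2$. Summing over $i\in\mathbb{Z}$ gives
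\[
\int\min\{\nu y,1/(\nu y)\}\,d\Lambda\le4\log2 .
\]
Fix $t_0$. The part of the last integral in (\ref{expansion}) over $t>t_0$ is at most $4\log2$ times the supremum of $w^2b^Tvb$ there. The part over $t\le t_0$ tends to zero by dominated convergence, because $\int_{-\infty}^{t_0}w^2\,d\Lambda<\infty$. The remaining assertions follow. \qed

\subsection{Proof of Proposition \ref{pr:old}}

(i) Suppose that at time $t$ record $l$ is compared with $\nu$ partners. After normalization, its martingale integrand is $H_l=\nu^{-1}\sum_mA(t,X_l,X_m)Y_m$. Put $a(t,x)=y\,\E_tA(t,x,X)$. This is a contrast by antisymmetry, and $\E(H_l\mid Z_l)=a_l$. With $X'$ an independent copy of $X$ under $\E_t$,
\[
\E(Y_lH_l^2)=y(1-1/\nu)\,\E_t(a^2)+(y^2/\nu)\,\E_tA(t,X,X')^2 .
\]
The projection of $A$ on additive functions of $(X,X')$ is $\{a(t,X)-a(t,X')\}/y$. Hence
\begin{equation}\label{pairvar}
\E(Y_lH_l^2)\ge\Big(y+\frac{2-y}{\nu}\Big)\E_t(a^2),
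\end{equation}
with equality when $A$ equals that projection. Apply (\ref{iso}) and (\ref{var}) with $\nu=k-1$, and approach the maximizing contrast by truncation.

(ii) The constraint allows $N_l$ to be replaced by $M_l$. By (\ref{iso}), the objective for one batch is
\[
\frac1k\,\E\int\sum_lY_l\{2H_lw\,b^T(X_l-\mu)-H_l^2\}\,d\Lambda .
\]
Under the constraint, the integrand is maximized by $H_l=w\,b^T(X_l-\ol X)$, where $\ol X$ is the mean over the risk set of the batch. This choice is approached by truncating $w$. Given that $n$ records are at risk, $\sum_lY_l(X_l-\ol X)^{\otimes2}$ has mean $(n-1)_+v$. Since $n$ is binomial, $\E(n-1)_+=ky-1+(1-y)^k$. \qed

\subsection{Proof of Theorem \ref{th:hold}}

(i) Since $\Pr\{y(e)\le z\}\le z$ for all $z\in[0,1]$, we have $\E\,y(e)^{-1/2}\le2$. Thus $\E\tau_k\le k-1$.

For a truncated contrast $a$, consider
\[
\Psi=\sum_{l\ne m}U_{lm}\Big[\frac{I\{|l-m|\le\tau_k(t)\}}{2\tau_k(t)}\,a(t,x)\Big].
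\]
It is valid by the argument in the proof of Theorem \ref{th:score}. For $l<m$, the terms involving this pair vanish unless $m-l\le\tau_k(e_l\wedge e_m)\le\tau_k(e_l)$. They can therefore be computed when $m$ arrives, and $\Psi$ is a score for $\tau_k$.

Only lags up to $\tau_k(t_1)$ occur. Apart from a bounded number of records at the two ends, every record has $2\tau_k(t)$ partners at time $t$. Equality holds in (\ref{pairvar}) with $\nu=2\tau_k(t)$. Using (\ref{var}), letting $N\to\infty$ and then removing the truncation, we get
\[
\liminf_{N\to\infty}b^TJ_N(\tau_k)b\ge b^T\cJ[\eta]b,\qquad
\eta=\frac{2-y}{2\tau_k(t)}\le\frac{2\sqrt y}{k-2}.
\]
As $\eta$ is free of $x$,
\[
\cI-\cJ[\eta]=\int w^2v\,\frac{y\eta}{y+\eta}\,d\Lambda\le\int w^2v\,\eta\,d\Lambda .
\]
This is the stated bound. Its finiteness follows from $w\in L^2(F)$ and $\int\sqrt y\,d\Lambda\le\int e^{-\Lambda/2}\,d\Lambda\le2$.

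(ii) Apply Lemma \ref{le:B} to $u=b^T\ell$. Since $\pi>0$ and $b^T\cI b>0$, there are $h$ and $g$ with $\Gamma_0=\Gamma_{b^T\ell}(h,g)\ne0$. Rescale them so that $|h|\le1$ and $|g|\le1$.

Let $\Psi$ be a valid score for $\tau$, and define $u$ and $\Psi_{lj}$ as before. The derivations of (\ref{hoef}) and (\ref{mixed}) did not use the schedule, so both still hold. Take $l<j$. Terms $\psi_n$ with $n<j$ do not involve $Z_j$ and contribute nothing to $\Psi_{lj}$. Terms with $n\ge j$ depend on $Z_l$ only through $Z_l^{[j-l]}$. Thus $\Psi_{lj}$ is a function of $(Z_l^{[j-l]},Z_j)$. In (\ref{mixed}) we may therefore replace the factor belonging to the older record by its conditional expectation given $Z_l^{[j-l]}$.

Let $S$ be $S_h$ or $S_g$, and let $q_i=\Pr(\tau\ge i)$. Since $|S|\le1$ and $\E S=0$,
\[
\|\E(S\mid Z^{[i]})\|^2\le\min\Big\{1,\ q_i+\frac{q_i^2}{1-q_i}\Big\}\le2q_i .
\]
After the two orders of each pair are combined, the function multiplying $\Psi_{lj}$ in (\ref{mixed}) has squared norm at most $8q_{j-l}$. Also, $\sum_{l<j}q_{j-l}\le N\,\E\tau\le Nk$. The Cauchy--Schwarz inequality now gives
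\[
N^2\,\Gamma_u(h,g)^2\le8Nk\sum_{l<j}\|\Psi_{lj}\|^2 .
\]
Finally, $|\Gamma_u(h,g)-\Gamma_0|\le\|u-b^T\ell\|$. By (\ref{hoef}),
\begin{align*}
b^T\cI b-\frac1N\{2\E(\Psi\,b^TL)-\E\Psi^2\}
&\ge\|u-b^T\ell\|^2+\frac{\Gamma_u(h,g)^2}{8k}\\
&\ge\min_{z\in\mathbb{R}}\Big\{(z-\Gamma_0)^2+\frac{z^2}{8k}\Big\}
=\frac{\Gamma_0^2}{8k+1}.
\end{align*}
Take $c_b=\Gamma_0^2/9$. \qed

\subsection{Proof of Corollary \ref{co:kg}}

In all three cases $w$ is bounded near $+\infty$. We apply Theorem \ref{th:exp} with $r=\{\rho+(1-\rho)y\}v$. The set $\{y\ge1/\nu\}$ equals $\{\Lambda\le(1-\rho)\log\nu\}$.

For logistic errors, $w=\ol F\to0$, $\int w^2\,d\Lambda=1/2$ and $\int w^2y\,d\Lambda=(1-\rho)/(3-2\rho)$.

For normal errors, $w=\lambda(t)-t$ and $w^2\lambda=t^{-1}+O(t^{-3})$ as $t\to\infty$. The upper limit of integration is asymptotic to $\{2(1-\rho)\log\nu\}^{1/2}$. Hence $\int_{\{y\ge1/\nu\}}w^2\,d\Lambda=\frac12\log\log\nu+O(1)$, while $\int w^2y\,d\Lambda$ is finite.

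For extreme-value errors, $w=1$, and the main term of (\ref{expansion}) is $\rho(1-\rho)(\log\nu)\,v+O(1)$. Since $\cI=(1-\rho)v$ and $\log\nu=\log k+O(1)$, the result follows. \qed

\end{document}
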